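# Are exclusion restrictions needed to tell preferences from meetings? Identifying an iterative network formation game with a potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** When similar people are linked, can data tell whether they like each other or merely meet more often? Alvarez, Pinto and Ponczek use exclusion restrictions to separate the two in a network game observed in many groups at two dates. We show that none is needed under the structure they adopt to handle many rounds of play: logit shocks and potential functions for preferences and for meetings. If the initial network has full support, then marginal utilities, meeting probabilities and the number of rounds are nonparametrically identified in closed form. No covariate variation and no bound on the number of rounds are required. For marginal utilities, the meeting potential is unnecessary. We prove two further results for groups of three or more. First, the preference potential suffices to identify marginal utilities and meeting probabilities, for any known shock distribution with a positive density and almost every meeting function. Second, for logit shocks and unrestricted preferences, we characterize exactly when the one-round transition matrix identifies these parameters.

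## 1 Introduction

Friends tend to resemble each other. This may be because people prefer similar partners, or because similar people meet more often (Currarini, Jackson and Pin, 2009). A policy that reassigns students to classrooms acts only on the second channel, so predicting its effect requires measuring the two separately.

Sequential network formation models contain both channels. A random process selects a pair of agents, and one of them then decides whether to be linked to the other (Snijders, Koskinen and Schweinberger, 2010; Mele, 2017; Christakis et al., 2020). The difficulty is that the probability of a change is the product of a meeting probability and a choice probability. Blevins (2026) faces a similar product in continuous-time games and identifies move arrival rates under additional restrictions. Recent work on dynamic networks by Dano, Graham and Sbai Sassi (2026) and Gao and Niu (2026) addresses dyad-level heterogeneity rather than unobserved meetings.

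The closest work is Alvarez, Pinto and Ponczek (2026), henceforth APP. They observe many groups of $N$ agents at two dates, $\tau_0$ rounds apart. The data reveal $\Pi^{\tau_0}$, where $\Pi$ is the one-round transition matrix. Their main argument has three steps.

1. The number of rounds is identified if $\tau_0\le N(N-1)$ (their Claim 3.1).
2. With logit shocks and potentials for preferences and meetings, $\Pi$ is recovered when $\tau_0$ is odd, and $\Pi^2$ when it is even (their Proposition 3.5).
3. Preferences are separated from meetings by excluding a covariate from one of them, or a pair's own link from its meeting probability. Several versions also need large supports or parametric forms (their Propositions 3.1–3.4 and 3.6).

This paper shows that the assumptions of the second step already identify the whole model. The bound, the distinction between odd and even $\tau_0$, and the exclusion restrictions can all be removed.

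**Overview of identification results.** Let $Q$ be the preference potential and $|g|$ the number of links in network $g$. With logit shocks, the vector $(-1)^{|g|}e^{-Q(g)}$ spans the null space of $\Pi^{\tau_0}$, for every positive meeting function and every $\tau_0\ge1$. This identifies marginal utilities. If meetings also have a potential, then $\tau_0$ and the meeting probabilities follow in closed form (Theorem 1).

Theorem 2 keeps only the preference potential. It allows any known shock distribution with a positive density, and a random number of rounds with unknown distribution. For $N\ge3$, it gives identification at almost every meeting function.

Theorem 3 treats logit shocks with unrestricted preferences and $N\ge3$. It gives a necessary and sufficient condition for identification from $\Pi$, and shows that the condition fails at almost every meeting function. This settles, for logit shocks, a question left open in APP's Supplemental Appendix B.2. Their exclusion restrictions therefore remain useful when preferences have no potential.

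**Relation to earlier methods.** Logit dynamics in potential games go back to Blume (1993). Their eigenvalues are known to be nonnegative when selection probabilities do not depend on the state (Auletta et al., 2016; Dyer, Greenhill and Ullrich, 2014). Here those probabilities do depend on the state, and we use a different argument. Removing a nuisance function through a null vector is the principle of functional differencing (Bonhomme, 2012).

Theorem 2 borrows the commutation argument of Barsotti et al. (2014). As in De Castro, Espinasse and Rochet (2017), we verify its rank condition on a sparse spanning subgraph. Barsotti et al. point out that commutation cannot identify a chain whose diagonal is unrestricted. In our model the potential supplies the missing restriction.

**Structure of the paper.** Section 2 describes the game and Section 3 states the identification results. Section 4 records a moment restriction for estimation, and Section 5 concludes. The longer proofs are in Appendix A.

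## 2 Setup

We use APP's model, which builds on Mele (2017). There are $N\ge2$ agents with covariates $X$. Except in Section 3.5, we condition on $X=x$ and suppress $x$. Utilities and meeting probabilities may depend on $x$ in any way.

Let $\mathcal M$ be the set of $d=N(N-1)$ ordered pairs of distinct agents. Let $\mathcal G=\{0,1\}^{\mathcal M}$ be the set of $n=2^d$ directed networks. Write $g^e$ for the network obtained from $g$ by switching link $e$, and call $g$ and $g^e$ *adjacent*.

Agent $i$ has utility $u_i(g)$. For $e=(i,j)$, her marginal utility from switching is
$$\Delta u_e(g)=u_i(g^e)-u_i(g).$$
In each round one pair $e=(i,j)$ meets. Agent $i$ draws shocks $(\epsilon(0),\epsilon(1))$ and chooses the value of link $e$ that maximizes her utility plus the corresponding shock.

**Assumption 1** (APP's 2.1). At network $g$, pair $e$ meets with probability $\rho_e(g)>0$, where $\sum_e\rho_e(g)=1$.

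**Assumption 2** (APP's 2.2). Shocks are drawn independently of covariates, past play and the selected pair. Their distribution is known and has an almost everywhere positive density on $\mathbb R^2$.

Let $F_e(g)\in(0,1)$ be the probability that link $e$ is switched when its pair meets at $g$. It is a known, strictly increasing function of $\Delta u_e(g)$, and $F_e(g)+F_e(g^e)=1$. The nonzero entries of the transition matrix are
$$\Pi_{g,g^e}=\rho_e(g)F_e(g),\qquad \Pi_{gg}=\sum_e\rho_e(g)\,[1-F_e(g)].\tag{1}$$

We also use the *mirror chain*, which has the same meetings and the opposite decisions:
$$\Pi^*_{g,g^e}=\rho_e(g)\,[1-F_e(g)],\qquad \Pi^*_{gg}=\sum_e\rho_e(g)F_e(g).\tag{2}$$
Both matrices are stochastic and irreducible, with positive diagonals.

## 3 Identification

### 3.1 Statement of the identification problem

We observe a random sample of groups, each with its covariates and its networks $G^{T_0}$ and $G^{T_1}$ at two dates. An unknown number $\tau_0\ge1$ of rounds separates the dates.

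**Assumption 3** (Full support; APP's 3.1). Given $X$, every network has positive probability at the first date.

The data then identify the matrix $P=\Pi^{\tau_0}$ of transition probabilities between the dates. Utilities enter (1) only through $\Delta u$, so the parameter of interest is $\theta=(\Delta u,\rho)$. An object is *identified* if it takes the same value in all specifications that satisfy the maintained assumptions and generate $P$.

The next three assumptions are those of APP's Proposition 3.5.

**Assumption 4** (Logit shocks; APP's 3.7). The two shocks are independent type 1 extreme value variables, so that $F_e(g)=1/(1+e^{-\Delta u_e(g)})$.

**Assumption 5** (Preference potential; APP's 3.8). For some $Q:\mathcal G\to\mathbb R$, we have $\Delta u_e(g)=Q(g^e)-Q(g)$ for all $g$ and $e$.

**Assumption 6** (Meeting potential; APP's 3.9). For some $M:\mathcal G\to\mathbb R$, we have $\log\rho_e(g^e)-\log\rho_e(g)=M(g^e)-M(g)$ for all $g$ and $e$.

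To see why instruments might be unnecessary, note that meeting probabilities sum to one. Hence
$$\sum_e\frac{\Pi_{g,g^e}}{F_e(g)}=1\qquad\text{for every }g\in\mathcal G.\tag{3}$$
Under Assumption 5, these are $n$ equations in the $n-1$ free values of $Q$. We will show that their solution is unique. With logit shocks, it can be read from $P$ without first recovering $\Pi$.

### 3.2 Identification of preferences, meetings and the number of rounds

Define
$$\xi(g)=(-1)^{|g|}e^{-Q(g)},\qquad \Xi=\operatorname{diag}(\xi).$$

**Lemma 1.** *Under Assumptions 4 and 5, for any meeting probabilities $\rho_e(g)\ge0$,*
$$\Xi^{-1}\Pi\,\Xi=I-\Pi^*.\tag{4}$$

*Proof.* We have $\xi(g^e)/\xi(g)=-e^{-\Delta u_e(g)}=-[1-F_e(g)]/F_e(g)$. The $(g,g^e)$ entry on the left of (4) is therefore $-\rho_e(g)[1-F_e(g)]=-\Pi^*_{g,g^e}$. On the diagonal, $\Pi_{gg}=1-\Pi^*_{gg}$ by (1) and (2). All other entries vanish on both sides. ∎

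If $P$ is diagonalizable with nonnegative eigenvalues, let $P^{1/k}$ be the matrix with the same eigenspaces whose eigenvalues are the nonnegative $k$-th roots of those of $P$.

**Theorem 1.** *Suppose Assumptions 1–5 hold, and let $\tau_0\ge1$ be arbitrary and unknown.*

*(a) The null space of $P$ is the line spanned by $\xi$. Marginal utilities are therefore identified by*
$$\Delta u_e(g)=\log\left(-\frac{\xi(g)}{\xi(g^e)}\right).$$
*This remains true if each round has its own unknown meeting function satisfying Assumption 1, so that $P=\Pi_1\cdots\Pi_{\tau_0}$.*

*(b) Suppose the meeting function is the same in every round and satisfies Assumption 6. Then $P$ is diagonalizable with eigenvalues in $[0,1]$, and $\tau_0$ and $\rho$ are identified by*
$$\tau_0=\max\{k\ge1:\ P^{1/k}\text{ has no negative entry}\},$$
$$\rho_e(g)=\big(P^{1/\tau_0}\big)_{g,g^e}\left(1-\frac{\xi(g^e)}{\xi(g)}\right).$$

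*Proof.* See Appendix A.1. ∎

The intuition for part (a) is as follows. An agent who revises link $e$ chooses between $g$ and $g^e$ with weights $e^{Q(g)}$ and $e^{Q(g^e)}$. These networks have opposite parity, so the expected value of $\xi$ after her choice is zero, whichever pair has met. The theorem adds that no other function, up to scale, has conditional mean zero.

The formulas use a single covariate value, so every covariate may enter both preferences and meetings. Part (a) also shows that $\det\Pi=0$. The determinant condition in APP's Proposition 3.5(b), which would recover $\Pi$ for even $\tau_0$, thus never holds. Part (b) shows that it is not needed.

**Remark 1** (The meeting potential). Assumption 6 cannot simply be deleted from part (b). Let $N=2$ and arrange the networks in the cycle $00\to10\to11\to01\to00$. Let $Q=0$, and at each network let the pair whose switch moves forward meet with probability $r$. Then $\Pi$ is circulant, with eigenvalues $1$, $0$ and $\frac12[1\pm\mathrm i(2r-1)]$. The two values of $r$ with $2r-1=\pm\tan(\pi/5)$ give the same $\Pi^5$.

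### 3.3 Extending to general shocks, meetings and numbers of rounds

We now drop Assumptions 4 and 6. We also let the number of rounds vary across groups. Given $X$, it equals $t$ with unknown probability $p_t$, independently of the initial network and of play, and $p_0<1$. The data then identify
$$P=\sum_{t\ge0}p_t\,\Pi^t.\tag{5}$$

Let $\mathcal L$ be the space of real $n\times n$ matrices $B$ such that $B_{gw}=0$ unless $g$ and $w$ are equal or adjacent. Both $I$ and $\Pi$ lie in $\mathcal L$ and commute with $P$. Consider the rank condition
$$\dim\{B\in\mathcal L:\ BP=PB\}=2.\tag{R}$$
It involves only the distribution of the data.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $P$ is given by (5).*

*(a) Under Assumption 5, $\Pi$ determines $\theta$.*

*(b) Under Assumption 5 and (R), $\theta$ is identified from $P$. If the number of rounds is known to be constant, that constant is identified too.*

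*(c) Let $N\ge3$, and fix any preferences, shock distribution and $(p_t)$. Then (R) holds for all meeting functions outside a closed set of Lebesgue measure zero.*

*Proof.* See Appendix A.2. ∎

Closedness and measure refer to the product of $n$ open simplices in which $\rho$ lies. Only the true meeting function has to avoid the exceptional set. Competing specifications need not.

**Remark 2** (Random rounds under Assumptions 4–6). Here marginal utilities are identified without (R). By Appendix A.1, $\Pi$ is diagonalizable with eigenvalues in $[0,1]$, and zero is a simple eigenvalue. The function $\sum_tp_tz^t$ is strictly increasing on $[0,1]$. Hence $\xi$ spans the eigenspace of the smallest eigenvalue of $P$.

### 3.4 The role of the preference potential

Can Assumption 5 be dropped as well? We consider the most favorable case, in which $\Pi$ itself is known. Call $\theta$ *balanced* if some strictly positive vector $y$ satisfies
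$$\sum_{j\ne i}y_g\,\Pi^*_{g,g^{ij}}=\sum_{j\ne i}y_{g^{ij}}\,\Pi^*_{g^{ij},g}\qquad\text{for every agent }i\text{ and network }g.\tag{6}$$
This says that the stationary flows of the mirror chain balance agent by agent. It is a partial balance condition in the sense of Kelly (1979).

**Theorem 3.** *Let $N\ge3$. Maintain Assumptions 1, 2 and 4, with preferences and meetings otherwise unrestricted.*

*(a) If $\theta$ is balanced, no other parameter generates the same $\Pi$.*

*(b) If $\theta$ is not balanced, the parameters near $\theta$ that generate the same $\Pi$ form a smooth manifold of dimension $(N-1-N2^{1-N})\,n>0$.*

*(c) Every $\theta$ that satisfies Assumptions 5 and 6 is balanced. However, for any fixed preferences, the meeting functions that make $\theta$ balanced have Lebesgue measure zero.*

*Proof.* See Appendix A.3. ∎

The unrestricted model is thus almost never identified, however often the networks are observed. With three agents, the manifold in part (b) has dimension 80. On the other hand, if the truth satisfies Assumptions 5 and 6, then $\Pi$ distinguishes it even from parameters that violate them.

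**Remark 3** (Two agents). APP's Supplemental Appendix B.2 claims that $\Pi$ always identifies the unrestricted model when $N=2$. This is not so. In the cycle of Remark 1, choose utilities so that a forward switch is accepted with probability $f$ and a backward switch with probability $1-f$. This is possible because each edge of the cycle has its own marginal utility. The chain moves forward with probability $rf$ and backward with probability $(1-r)(1-f)$. Exchanging $r$ and $f$ leaves $\Pi$ unchanged.

### 3.5 Parametric forms

We now apply Theorem 1 to APP's parametric model. Let $W_{ij}=W_{ji}$ be pair covariates, such as distances in traits, and let $\bar W_{ij}=(1,W_{ij}')'$. The gain to $i$ from adding a link to $j$ is
$$\beta_{ud}'\bar W_{ij}+g_{ji}\,\beta_{ur}'\bar W_{ij}+\sum_{l\ne i,j}\beta_{un}'\big(g_{jl}\bar W_{il}+g_{li}\bar W_{jl}\big).\tag{7}$$
With further pair covariates $Z_e$ and a normalizing sum $D(g)$, the meeting probabilities are
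$$\rho_e(g)=\exp\{\gamma'W_e+g_e(\delta+\psi'Z_e)\}/D(g).\tag{8}$$

**Corollary 1.** *Let $N\ge3$, and suppose Assumptions 1–4, (7) and (8) hold with a constant, unknown $\tau_0\ge1$. Suppose that for some pairs $e_1,\dots,e_4$, each of the vectors $\bar W_{e_1}$, $(1,Z_{e_2}')'$ and $W_{e_3}-W_{e_4}$ has a nonsingular second-moment matrix. Then $(\tau_0,\beta_{ud},\beta_{ur},\beta_{un},\gamma,\delta,\psi)$ is identified.*

*Proof.* See Appendix A.4. ∎

The hypotheses of APP's Proposition 3.6 imply these rank conditions. Unlike that proposition, the corollary allows $Z=W$, $\psi=0$, or no $Z$ at all. It needs neither a continuous covariate nor a nonlinearity condition. It also avoids their approximation of the meeting potential, because (8) has an exact one.

## 4 A moment restriction for estimation

Theorem 1(a) can be restated as follows. Under Assumptions 1–5, a function $q:\mathcal G\to\mathbb R$ satisfies
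$$\mathbb E\left[(-1)^{|G^{T_1}|}\,e^{-q(G^{T_1})}\ \middle|\ G^{T_0}=g,\ X=x\right]=0\quad\text{for all }g\tag{9}$$
if and only if $q-Q$ is constant.

The moment function involves neither $\rho$ nor $\tau_0$. It can be evaluated without simulating the game or summing over unobserved paths. Its terms alternate in sign, so it may be imprecise in large networks, and we make no finite-sample claim for it.

## 5 Conclusion

With logit shocks, potentials for preferences and meetings, and an initial network of full support, two observations per group identify marginal utilities, meeting probabilities and the number of rounds. For $N\ge3$ and almost every meeting function, the logit and meeting-potential assumptions can be dropped. The preference potential cannot be dropped unless another restriction replaces it.

Two questions remain open. One is whether Assumptions 1–5 identify every meeting function when $\tau_0\le N(N-1)$. The other is how much precision (9) loses relative to the likelihood.

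## A Proofs of the main results

We use three standard facts. For the first two, see Horn and Johnson (2012). For the third, see Mityagin (2020).

- An irreducible stochastic matrix has $1$ as an algebraically simple eigenvalue, with a strictly positive stationary distribution $\pi$. If its diagonal is positive, its other eigenvalues have modulus less than one and its powers converge to $\mathbf 1\pi'$.
- A real tridiagonal matrix with positive subdiagonal and superdiagonal entries has distinct real eigenvalues.
- A real-analytic function on a connected open set either vanishes identically or has a zero set of Lebesgue measure zero.

### A.1 Proof of Theorem 1

*Part (a).* The eigenvalue $1$ of $\Pi^*$ is algebraically simple, with eigenvector $\mathbf 1$. By (4), zero is an algebraically simple eigenvalue of $\Pi$, with eigenvector $\Xi\mathbf 1=\xi$. This holds for every meeting function, and $\xi$ does not depend on that function. Thus, for each round $t$,
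$$\ker\Pi_t=\operatorname{span}(\xi),\qquad \xi\notin\operatorname{range}\Pi_t.$$

Suppose $\Pi_1\cdots\Pi_{\tau_0}v=0$ with $\tau_0\ge2$. Then $\Pi_2\cdots\Pi_{\tau_0}v$ lies both in $\operatorname{span}(\xi)$ and in the range of $\Pi_2$, so it is zero. Repeating this step gives $\Pi_{\tau_0}v=0$, and hence $v\in\operatorname{span}(\xi)$. The case $\tau_0=1$ is immediate. Conversely, $P\xi=0$.

The null space determines the ratios $\xi(g)/\xi(g^e)=-e^{\Delta u_e(g)}$, which proves part (a).

*Part (b).* We proceed in two steps.

*Step 1: the spectrum.* Let $y_g=e^{-Q(g)-M(g)}$. Then
$$y_g\,\Pi^*_{g,g^e}=\frac{e^{-M(g)}\rho_e(g)}{e^{Q(g)}+e^{Q(g^e)}}.\tag{10}$$
By Assumption 6, the right side is unchanged when $g$ and $g^e$ are exchanged. This is APP's reversibility calculation, applied to the mirror chain.

It follows that $\Pi^*$ is similar to a symmetric matrix. By (4), $\Pi$ is diagonalizable with eigenvalues $1-\mu$, where $\mu$ ranges over the real eigenvalues of $\Pi^*$. Both matrices are stochastic, so $\mu\le1$ and $1-\mu\le1$. Both spectra therefore lie in $[0,1]$. Hence $P^{1/\tau_0}=\Pi$, which has no negative entry.

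*Step 2: higher roots have a negative entry.* Let $k>\tau_0$ and $\alpha=\tau_0/k\in(0,1)$. For $z\in[0,1]$, the binomial series gives
$$(1-z)^\alpha=1-\sum_{t\ge1}c_tz^t,\qquad c_t=\frac{\alpha}{t!}\prod_{s=1}^{t-1}(s-\alpha)>0.$$
Applying this on each eigenspace of $\Pi^*$, we obtain
$$P^{1/k}=\Xi\Big(I-\sum_{t\ge1}c_t(\Pi^*)^t\Big)\Xi^{-1}.$$
Let $g$ and $w$ differ in exactly two links. Then $\xi(g)/\xi(w)>0$ and $((\Pi^*)^2)_{gw}>0$, so $(P^{1/k})_{gw}<0$.

The two steps prove the formula for $\tau_0$. The formula for $\rho$ follows from (1), since $1/F_e(g)=1-\xi(g^e)/\xi(g)$. ∎

### A.2 Proof of Theorem 2

We first show that the off-diagonal entries of $\Pi$ determine $\theta$ even when they are known only up to scale.

**Lemma A.1.** *Let $\theta$ and $\tilde\theta$ satisfy Assumptions 1, 2 and 5. Suppose there is a constant $b$ such that $\tilde\Pi_{g,g^e}=b\,\Pi_{g,g^e}$ for all $g$ and $e$. Then $b=1$ and $\tilde\theta=\theta$.*

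*Proof.* Clearly $b>0$. Equation (3) for $\tilde\theta$ reads
$$1=b\sum_e\rho_e(g)\frac{F_e(g)}{\tilde F_e(g)}\qquad\text{for all }g.\tag{11}$$
At a maximizer $g$ of $\tilde Q-Q$, we have $\Delta\tilde u_e(g)\le\Delta u_e(g)$ for every $e$. Every ratio in (11) is then at least one, so $b\le1$. At a minimizer the inequalities are reversed, so $b\ge1$.

Thus $b=1$. Since all $\rho_e(g)$ are positive, every ratio at a maximizer equals one. By strict monotonicity of the choice probabilities, every network adjacent to a maximizer is also a maximizer. As $\mathcal G$ is connected, $\tilde Q-Q$ is constant. Hence $\tilde F=F$, and (1) gives $\tilde\rho=\rho$. ∎

*Part (a)* is the case $b=1$ of the lemma.

*Part (b).* Let another specification generate $P$. Its matrix $\tilde\Pi$ lies in $\mathcal L$ and commutes with $P$, by (5). Since $I$ and $\Pi$ are linearly independent, (R) gives $\tilde\Pi=aI+b\Pi$ for some $a$ and $b$. Lemma A.1 then yields $\tilde\theta=\theta$.

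Now suppose $P=\Pi^\tau=\Pi^{\tilde\tau}$ with $\tau<\tilde\tau$. Then $P=\Pi^{\tau+k(\tilde\tau-\tau)}$ for all $k\ge0$, so $P=\mathbf 1\pi'$. Every $B\in\mathcal L$ with $B\mathbf 1=0$ and $\pi'B=0$ commutes with this matrix. Such $B$ form a space of dimension at least $(d+1)n-2n>2$, which contradicts (R).

*Part (c).* We verify (R) at one boundary value of $\rho$ and then use analyticity.

*Step 1: an ordering of the networks.* We list $\mathcal G$ as $g_1,\dots,g_n$ so that consecutive networks are adjacent and
$$\text{for each }k\in\{2,\dots,n-1\},\text{ some }g_l\text{ and }g_{l+k}\text{ are not adjacent.}\tag{12}$$

Number the pairs $1,\dots,d$, where $d\ge6$. Write $\mathbf e_s$ for the network whose only link is $s$, and add networks modulo 2. Let $g_1,\dots,g_{n/2}$ be the reflected Gray code on the first $d-1$ links. It lists the networks without link $d$, changing one link at a time. It begins $0,\ \mathbf e_1,\ \mathbf e_1+\mathbf e_2$ and ends at $\mathbf e_{d-1}$.

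Let $\sigma$ exchange coordinates $1$ and $d-1$, and set
$$g_{n/2+l}=\sigma g_l+\mathbf e_{d-1}+\mathbf e_d,\qquad l=1,\dots,n/2.$$
This second half begins $\mathbf e_{d-1}+\mathbf e_d,\ \mathbf e_d,\ \mathbf e_2+\mathbf e_d$.

Each network in the first half has exactly one neighbor in the second. For $g_{n/2}$ it is $g_{n/2+1}$, and for $g_1$ it is $g_{n/2+2}$. So (12) holds with $l=n/2$ when $2\le k\le n/2$, and with $l=1$ when $k\ge n/2+2$. When $k=n/2+1$ it holds with $l=2$, because $\mathbf e_1$ and $\mathbf e_2+\mathbf e_d$ are not adjacent.

*Step 2: a chain on this path.* Keep the given choice probabilities. At each $g_l$, let $\rho^\circ$ be uniform on the one or two pairs that lead to its neighbors in the list. The resulting $\Pi^\circ$ is tridiagonal with positive subdiagonal and superdiagonal entries. It therefore has $n$ distinct real eigenvalues.

These eigenvalues are nonnegative. To see this, define $Q^\circ$ along the list by
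$$Q^\circ(g_{l+1})-Q^\circ(g_l)=\log\frac{F_e(g_l)}{1-F_e(g_l)},\qquad\text{where }g_{l+1}=g_l^e.$$
Because $F_e(g_{l+1})=1-F_e(g_l)$, the matrix $\Pi^\circ$ is also the transition matrix of the logit game with potential $Q^\circ$ and meetings $\rho^\circ$. By Lemma 1, it is similar to $I$ minus a stochastic matrix. Its eigenvalues thus lie in $[0,1]$.

*Step 3: (R) holds at $\rho^\circ$.* The function $\sum_tp_tz^t$ is strictly increasing on $[0,1]$. Hence $P^\circ=\sum_tp_t(\Pi^\circ)^t$ has distinct eigenvalues and the same eigenvectors as $\Pi^\circ$. Any $B$ that commutes with $P^\circ$ is diagonal in this eigenbasis. It is therefore a polynomial in $\Pi^\circ$ of some degree $k\le n-1$.

Suppose $k\ge2$. Each entry $B_{g_l,g_{l+k}}$ is the leading coefficient times a product of $k$ superdiagonal entries of $\Pi^\circ$, so it is nonzero. By (12), $B\notin\mathcal L$. The matrices in $\mathcal L$ that commute with $P^\circ$ are thus exactly the combinations of $I$ and $\Pi^\circ$.

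*Step 4: almost every $\rho$.* The linear map $B\mapsto BP-PB$ on $\mathcal L$ always has rank at most $\dim\mathcal L-2$, and (R) says that equality holds. By Step 3, some minor $m(\rho)$ of that order is nonzero at $\rho^\circ$. The series (5) converges uniformly on the closed product of simplices. So $m$ is continuous there, and it is nonzero at some interior point.

It remains to show that $m$ is real-analytic in the interior. If the number of rounds is bounded, $m$ is a polynomial. In general, fix an interior $\rho$ and take complex $\rho'$ near it with $\sum_e\rho'_e(g)=1$. Then $\Pi(\rho')\mathbf 1=\mathbf 1$, and the other $n-1$ eigenvalues stay inside a fixed circle of radius $r<1$. Writing $E(\rho')$ for the spectral projection at $1$,
$$\Pi(\rho')^t=E(\rho')+\frac1{2\pi\mathrm i}\oint_{|z|=r}z^t\,(zI-\Pi(\rho'))^{-1}\,dz.$$
These powers are bounded uniformly in $t$ and in $\rho'$ near $\rho$. So (5) converges uniformly there and is holomorphic.

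The zero set of $m$ therefore has measure zero. The set on which (R) fails is contained in it. That set is closed, being the common zero set of finitely many continuous minors. ∎

### A.3 Proof of Theorem 3

Let $\mathcal U$ be the linear space of arrays $\Delta u$ generated by utility profiles. Agent $i$'s marginal utilities vanish exactly when $u_i$ does not depend on her own $N-1$ links. Hence $\dim\mathcal U=Nn(1-2^{1-N})$.

Fix $\Pi$, and define $\Phi:\mathcal U\to\mathbb R^n$ by
$$\Phi_g(v)=\sum_e\Pi_{g,g^e}\big(1+e^{-v_e(g)}\big).$$
By (1) and (3), a parameter $(v,\tilde\rho)$ generates $\Pi$ if and only if $\Phi(v)=\mathbf 1$ and $\tilde\rho_e(g)=\Pi_{g,g^e}(1+e^{-v_e(g)})$.

Let $J$ be the derivative of $\Phi$ at the true $\Delta u$. There, $\Pi_{g,g^e}e^{-\Delta u_e(g)}=\Pi^*_{g,g^e}$. For any $y\in\mathbb R^n$ and any utility profile $h$, it follows that
$$y'J[\Delta h]=\sum_i\sum_g h_i(g)\sum_{j\ne i}\Big(y_g\Pi^*_{g,g^{ij}}-y_{g^{ij}}\Pi^*_{g^{ij},g}\Big).$$
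Thus $y'J=0$ if and only if $y$ solves (6).

Summing (6) over $i$ gives $y'\Pi^*=y'$. By irreducibility, any nonzero solution is a multiple of a strictly positive vector. Therefore $\theta$ is balanced if and only if $J$ is not onto.

*Part (a).* Take a strictly positive solution $y$ of (6). The function $y'\Phi(v)$ is strictly convex on $\mathcal U$, since every coordinate of $v$ enters through an exponential with a positive coefficient. Its derivative vanishes at $\Delta u$, which is therefore its unique minimizer. Any other $v$ has $y'\Phi(v)>y'\mathbf 1$, so $\Phi(v)\ne\mathbf 1$.

*Part (b).* Here $J$ is onto. By the implicit function theorem, the solutions of $\Phi(v)=\mathbf 1$ near $\Delta u$ form a smooth manifold of dimension $\dim\mathcal U-n$. The meeting function is a smooth function of $v$, which gives the claim.

*Part (c).* Under Assumptions 5 and 6, the symmetry of (10) gives (6) term by term.

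Now fix any preferences. The entries of $J$ are linear in $\rho$, so it suffices to find one $\rho$ in the closed product of simplices at which $J$ is onto. Take a cycle of adjacent networks that visits every network once, such as the reflected Gray code on all $d$ links. At each network, let the pair that leads forward meet with probability one. The mirror chain is still irreducible, so a nonzero solution of (6) would have no zero entry.

The cycle switches links of every agent. Hence, at some $g$, the incoming and outgoing links belong to different agents. Equation (6) for the owner of the outgoing link forces $y_g=0$. So $y=0$, and $J$ is onto.

Some $n\times n$ minor of $J$ is therefore a nonzero polynomial in $\rho$. Every balanced $\rho$ lies in its zero set. ∎

### A.4 Proof of Corollary 1

Since $W_{ij}=W_{ji}$, the gains (7) are the differences of Mele's (2017) potential
$$Q(g)=\sum_{i\ne j}g_{ij}\,\beta_{ud}'\bar W_{ij}+\sum_{i<j}g_{ij}g_{ji}\,\beta_{ur}'\bar W_{ij}+\sum_{i,j,l\text{ distinct}}g_{ij}g_{jl}\,\beta_{un}'\bar W_{il}.$$
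The meeting function (8) satisfies Assumption 6 exactly, with
$$M(g)=\sum_eg_e(\delta+\psi'Z_e)-\log D(g).$$
Theorem 1 thus identifies $\tau_0$, $\Delta u$ and $\rho$ at almost every $x$.

Write $e_1=(i,j)$ and pick a third agent $l$. By (7):

- At the empty network, the gain from adding $(i,j)$ is $\beta_{ud}'\bar W_{ij}$.
- When only $(j,i)$ is present, that gain is higher by $\beta_{ur}'\bar W_{ij}$.
- When only $(l,j)$ is present, the gain from adding $(i,l)$ exceeds its value at the empty network by $\beta_{un}'\bar W_{ij}$.

The first rank condition therefore identifies the three preference vectors.

At the empty network, $\log(\rho_{e_3}/\rho_{e_4})=\gamma'(W_{e_3}-W_{e_4})$, so the third rank condition identifies $\gamma$. Finally, for any $f\ne e_2$, adding link $e_2$ raises $\log(\rho_{e_2}/\rho_f)$ by $\delta+\psi'Z_{e_2}$. The second rank condition then identifies $\delta$ and $\psi$. ∎
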